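\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bB}{\mathbb{B}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Exp}{\mathsf{E}_\theta}
\newcommand{\Pro}{\mathsf{P}_\theta}
\newcommand{\bv}{\mathsf{b}}
\DeclareMathOperator*{\argmax}{argmax}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}[section]

\title{Computerized Adaptive Testing with Response Revision:\\ A Proof without Martingale Limit Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A computerized adaptive test (CAT) chooses each question in the light of the answers already given. Wang, Fellouris and Chang designed such a test, based on the nominal response model, in which earlier answers may be changed. Using martingale limit theory, they showed that the ability estimator is (i) strongly consistent, however items are selected and revised, and (ii) asymptotically normal when the information per item converges in probability. We give a short proof of both results from the fact that a likelihood ratio has mean one. At a fixed alternative, this fact gives an exponential error bound. At a local alternative, it gives the limiting moment generating function of the score. No law of large numbers or central limit theorem is used, and the limiting information may be random.
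\end{abstract}

\noindent\textit{MSC:} Primary 62L05; secondary 62F12, 62P15.

\noindent\textit{Keywords:} Computerized Adaptive Testing, Likelihood Ratio, Nominal Response Model, Response Revision, Sequential Design.

\section{Introduction}

Computerized Adaptive Testing (CAT) measures an examinee's ability, a scalar $\theta$, with items that are chosen while the test is in progress. The usual rule is to present the item with the largest Fisher information at the current estimate of $\theta$. The responses are therefore dependent, and likelihood theory for independent data does not apply. For binary items under logistic models, consistency and asymptotic normality were studied by Chang and Ying \cite{cy}.

Wang, Fellouris and Chang \cite{wfc,wfc17} treated multiple-choice items under Bock's nominal response model \cite{bock}, and allowed the examinee to return to earlier items. Their main result has two parts, strong consistency and asymptotic normality, which are Theorems 4.1 and 4.2 of \cite{wfc}. (All numbering and comparisons below refer to that version.) For consistency, they apply the martingale strong law to the score, and then exclude escape of the estimator to infinity by a subsequence argument, using the Maximum Theorem for uniformity over items. For normality, they apply the central limit theorem for martingale arrays.

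Concavity is a known way to shorten such proofs. Christensen, Stoltenberg and Hjort \cite{csh} obtain normality in adaptive designs by combining the convexity argument of Hjort and Pollard \cite{hp} with the martingale central limit theorem. Kim, Ahn and Min \cite{kam} bound the error under arbitrary adaptive queries through the sign of a monotone estimating function at $\theta\pm\epsilon$. These devices simplify the passage from the score to the estimator, but the limit law of the score must still be supplied. For multidimensional CAT with binary items, Lee and Li \cite{ll} recently proved consistency and normality with a compact ability space and a deterministic limiting information.

Our contribution is a proof of the full result of \cite{wfc} that dispenses with both martingale limit theorems, as well as with the subsequence argument and the Maximum Theorem. It rests on deterministic bounds for three derivatives of the log-likelihood and on one identity: the likelihood ratio has mean one (Proposition \ref{prop}). Evaluated at $\theta\pm\epsilon$, the identity gives existence and strong consistency of the estimator (Theorem \ref{consistency}). Evaluated at distance of order $n^{-1/2}$ from $\theta$, where $n$ is the number of items, it gives asymptotic normality (Theorem \ref{normality}). The argument also yields a finite-sample error bound. It covers a random limit of the information as well, which the wording of Theorem 4.2 in \cite{wfc} permits, although the proof there treats a constant limit.

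The ideas behind the proof are classical. That a quadratic log-likelihood with constant curvature forces a normal score goes back to Le Cam \cite{ly}; Geyer \cite[Section 3]{geyer} explains this with moment generating functions. The closest general theorem is that of Sweeting \cite{sweeting}, who derives normality from conditions on the information alone, imposed uniformly in the parameter. Here convergence of the information is assumed only at the true ability. What makes this sufficient is that the error in the quadratic approximation is bounded by a constant, so that the Cauchy--Schwarz inequality removes it. Exponential bounds from concavity and likelihood ratios are standard for independent data; see Pinelis \cite[Section 6.1]{pinelis}. Products with mean one, and approximation of a random variance by an early observation, are familiar from proofs of martingale central limit theorems \cite[Chapter 3]{hh}. We do not invoke any of these results.

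Section 2 contains the bounds for a single response. Section 3 describes the test and proves the two theorems, with standard CAT included as the case of no revisions. Section 4 concludes.

\section{Nominal Response Model}

We fix the true ability $\theta\in\bR$, write $\Pro$ and $\Exp$ for probability and expectation, and use $u$ for a generic ability value. An item with $m\ge2$ categories is described by a vector $\bv=(a_k,c_k)_{1\le k\le m}$. We assume that $\bv$ ranges over a compact set $\bB$, and that for each $\bv\in\bB$ the slopes $a_1,\dots,a_m$ are not all equal. Both assumptions hold in \cite{wfc}, where the second follows from $\sum_k a_k=0\ne\sum_k|a_k|$.

If the available categories form a nonempty set $A\subseteq\{1,\dots,m\}$, the response probabilities are
\[
p_k(u;\bv,A):=\frac{\exp(a_ku+c_k)}{\sum_{j\in A}\exp(a_ju+c_j)},\qquad k\in A.
\]
Put $\bar a:=\sum_{j\in A}a_jp_j$, and let primes denote derivatives in $u$. From $p_k'=(a_k-\bar a)p_k$ we get
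\begin{equation}\label{moments}
\begin{gathered}
(\log p_k)'=a_k-\bar a,\qquad
(\log p_k)''=-\sum_{j\in A}(a_j-\bar a)^2p_j,\\
(\log p_k)'''=-\sum_{j\in A}(a_j-\bar a)^3p_j.
\end{gathered}
\end{equation}
The Fisher information of the item, $J(u;\bv)$, is the value of $-(\log p_k)''$ when all $m$ categories are available. We set $J^*(u):=\max_{\bv\in\bB}J(u;\bv)$.

\begin{lemma}\label{lem}
There are constants $M,\kappa>0$, depending only on $\bB$ and $\theta$, such that for all $\bv\in\bB$:
\begin{enumerate}
\item[(i)] every $\log p_k(\cdot\,;\bv,A)$ is concave, and its first three derivatives are bounded by $M$ in absolute value;
\item[(ii)] $J(u;\bv)>0$ for all $u$, and $J(u;\bv)\ge\kappa$ for $|u-\theta|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D\ge1$ bound all the differences $|a_k-a_j|$ on $\bB$. Then \eqref{moments} gives (i) with $M=D^3$. The function $J$ is positive because the slopes are not all equal. Being continuous, it has a positive minimum on the compact set $[\theta-1,\theta+1]\times\bB$.
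\end{proof}

\section{CAT with and without response revision}

\subsection{Setup}

Items with parameters $\bv_1,\bv_2,\ldots\in\bB$ are presented in turn. After each response, the examinee either asks for a new item or revises an earlier one by choosing a category not yet tried on it. An item can be revised at most $m-2$ times. The choice of items and the decisions to revise may depend on the past in any way. Standard CAT is the case in which no revision takes place, as is automatic when $m=2$.

We number all responses, including revisions, in chronological order. Let $X_t$ be the category chosen in response $t$, let $i_t$ be the item concerned, and let $A_t$ be the set of categories not previously tried on that item. The $\sigma$-algebra $\cF_{t-1}$ contains everything that precedes response $t$, including the decision whether and what to revise, and the selection of any new item. Thus $i_t$, $\bv_{i_t}$ and $A_t$ are $\cF_{t-1}$-measurable, and $X_t$ is $\cF_t$-measurable.

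Let $\tau_n$ be the number of responses given before the examinee asks for item $n+1$, with $\tau_0=0$. A test of $n$ items ends at this time. Each $\tau_n$ is an $\{\cF_t\}$-stopping time, and
\[
n\le\tau_n\le(m-1)n.
\]

\subsection{Modeling assumptions}

Given the past, each response follows the nominal response model on the available categories:
\begin{equation}\label{model}
\Pro(X_t=k\mid\cF_{t-1})=p_k(\theta;\bv_{i_t},A_t),\qquad k\in A_t.
\end{equation}
This is the model of \cite[Section 4.2]{wfc}, written one response at a time, which is the form used in the proof of Proposition 2 there. Nothing is assumed about the law of the revision decisions; in particular, it may depend on $\theta$.

\subsection{Adaptive ability estimation and item selection}

Write $q_t(u):=p_{X_t}(u;\bv_{i_t},A_t)$. After $n$ items, the partial log-likelihood, the score and the information are
\[
L_n(u):=\sum_{t=1}^{\tau_n}\log q_t(u),\qquad S_n(u):=L_n'(u),\qquad I_n(u):=-L_n''(u).
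\]
The sum has at most $(m-1)n$ terms, of which $n$ are first responses. With $K:=(m-1)M$, Lemma \ref{lem} therefore gives, for $n\ge1$ and every outcome of the test,
\begin{equation}\label{bounds}
|S_n|,\ I_n,\ |I_n'|\le Kn\ \text{ on }\bR,\qquad I_n\ge\kappa n\ \text{ on }[\theta-1,\theta+1].
\end{equation}
In particular,
\begin{equation}\label{ratio}
\left|\frac{I_n(u)}{I_n(\theta)}-1\right|\le\frac K\kappa\,|u-\theta|,\qquad u\in\bR.
\end{equation}
Since $I_n>0$ on $\bR$, the score has at most one root. The estimator $\hat\theta_n$ is this root when it exists, and otherwise takes an arbitrary real $\cF_{\tau_n}$-measurable value. Our $\hat\theta_n$ and $I_n$ are written $\hat\theta_{\tau_n}$ and $I_{\tau_n}$ in \cite{wfc}. The information-maximizing strategy selects
\begin{equation}\label{select}
\bv_{i+1}\in\argmax_{\bv\in\bB}J(\hat\theta_i;\bv),\qquad i\ge1.
\end{equation}

\subsection{Asymptotic analysis}

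Let $\Lambda_n(u):=L_n(u)-L_n(\theta)$ be the log-likelihood ratio, so that $\Lambda_0=0$. The model \eqref{model} enters our proofs only through the following identity.

\begin{proposition}\label{prop}
If $0\le r\le n$ and $U$ is a real $\cF_{\tau_r}$-measurable random variable, then
\[
\Exp\,e^{\Lambda_n(U)-\Lambda_r(U)}=1.
\]
In particular, $\Exp\,e^{\Lambda_n(u)}=1$ for every $u\in\bR$.
\end{proposition}

\begin{proof}
Set $u_t:=U$ if $\tau_r\le t-1<\tau_n$, and $u_t:=\theta$ otherwise. Then $u_t$ is $\cF_{t-1}$-measurable, and
\[
e^{\Lambda_n(U)-\Lambda_r(U)}=\prod_{t=1}^{(m-1)n}\frac{q_t(u_t)}{q_t(\theta)}.
\]
Factor $t$ is positive and $\cF_t$-measurable. By \eqref{model}, its conditional mean given $\cF_{t-1}$ is $\sum_{k\in A_t}p_k(u_t;\bv_{i_t},A_t)=1$. Conditioning removes the factors one at a time, starting with the last.
\end{proof}

We first apply the identity at a fixed distance from $\theta$.

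\begin{thm}\label{consistency}
Let the item selection and revision strategies be arbitrary. For $n\ge1$ and $0<\epsilon\le1$,
\begin{equation}\label{tail}
\Pro\bigl(S_n\text{ has no root in }(\theta-\epsilon,\theta+\epsilon)\bigr)\le2e^{-\kappa n\epsilon^2/2}.
\end{equation}
Consequently, $\Pro$-almost surely, $S_n(\hat\theta_n)=0$ for all large $n$, and
\[
\hat\theta_n\to\theta,\qquad \frac{I_n(\hat\theta_n)}{I_n(\theta)}\to1.
\]
\end{thm}

\begin{proof}
Let $u=\theta\pm\epsilon$. Expanding $L_n(\theta)$ around $u$ and using \eqref{bounds}, we have
\[
\Lambda_n(u)\ge(u-\theta)S_n(u)+\kappa n\epsilon^2/2.
\]
Since $e^{\Lambda_n(u)}$ has mean one, Markov's inequality gives
\[
\Pro\bigl((u-\theta)S_n(u)\ge0\bigr)\le e^{-\kappa n\epsilon^2/2}.
\]
Outside these two events, $S_n(\theta-\epsilon)>0>S_n(\theta+\epsilon)$, so there is a root in between. This proves \eqref{tail}. The remaining claims follow from the Borel--Cantelli lemma, with $\epsilon=1,\frac12,\frac13,\dots$, and from \eqref{ratio}.
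\end{proof}

We now apply the identity at a distance of order $n^{-1/2}$.

\begin{thm}\label{normality}
If $I_n(\theta)/n$ converges in probability, to a constant or to a random variable, then
\begin{equation}\label{clt}
\sqrt{I_n(\hat\theta_n)}\,(\hat\theta_n-\theta)\Rightarrow\cN(0,1).
\end{equation}
The hypothesis holds when items are selected by \eqref{select} and $\tau_n-n=o_p(n)$, and in that case
\begin{equation}\label{efficient}
\sqrt n\,(\hat\theta_n-\theta)\Rightarrow\cN\bigl(0,1/J^*(\theta)\bigr).
\end{equation}
\end{thm}

\begin{proof}
We normalize the score by a quantity that is determined early in the test. Put
\[
r:=\lfloor n^{1/3}\rfloor,\qquad \sigma_n^2:=\frac nr\,I_r(\theta)\ge\kappa n,\qquad Z_n:=\frac{S_n(\theta)}{\sigma_n}.
\]
The sequences $I_n(\theta)/n$ and $I_r(\theta)/r$ have the same limit in probability, which is at least $\kappa$. Hence, by \eqref{ratio},
\begin{equation}\label{stable}
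I_n(\xi_n)/\sigma_n^2\to1\ \text{ in probability whenever }\xi_n\to\theta\text{ in probability}.
\end{equation}

Fix $h\in\bR$ and let $U:=\theta+h/\sigma_n$, which is $\cF_{\tau_r}$-measurable. By Taylor's formula, $\Lambda_n(U)=hZ_n-h^2I_n(\xi_n)/(2\sigma_n^2)$ for some $\xi_n$ between $\theta$ and $U$. Proposition \ref{prop} thus reads
\begin{equation}\label{mgf}
\Exp\,e^{hZ_n-\delta_n}=e^{h^2/2},\qquad\text{where}\quad
\delta_n:=\frac{h^2}2\left(\frac{I_n(\xi_n)}{\sigma_n^2}-1\right)+\Lambda_r(U).
\end{equation}
From \eqref{bounds} we have
\[
0\le\frac{I_n(\xi_n)}{\sigma_n^2}\le\frac K\kappa,\qquad
|\Lambda_r(U)|\le\frac{Kr|h|}{\sqrt{\kappa n}}\to0.
\]
So $|\delta_n|\le C_h$ for a constant $C_h$ that does not depend on $n$, and $\delta_n\to0$ in probability by \eqref{stable}. The first fact and \eqref{mgf} give $\Exp e^{hZ_n}\le e^{h^2/2+C_h}$. As $h$ is arbitrary, $\Exp e^{2hZ_n}$ is bounded in $n$ as well. The Cauchy--Schwarz inequality and bounded convergence now give
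\[
\bigl|\Exp e^{hZ_n}-e^{h^2/2}\bigr|^2
=\bigl|\Exp\bigl[e^{hZ_n}(1-e^{-\delta_n})\bigr]\bigr|^2
\le\Exp\bigl[e^{2hZ_n}\bigr]\;\Exp\bigl[(1-e^{-\delta_n})^2\bigr]\to0.
\]
The continuity theorem for moment generating functions \cite{curtiss} states that if $\Exp e^{hZ_n}\to e^{h^2/2}$ for every real $h$, then $Z_n\Rightarrow\cN(0,1)$. So $Z_n$ is asymptotically standard normal.

By Theorem \ref{consistency}, $\hat\theta_n\to\theta$ almost surely, and $S_n(\hat\theta_n)=0$ with probability tending to one. On the latter event, the mean value theorem gives $S_n(\theta)=I_n(\tilde\theta_n)(\hat\theta_n-\theta)$ for some $\tilde\theta_n$ between $\theta$ and $\hat\theta_n$, that is,
\[
\sqrt{I_n(\hat\theta_n)}\,(\hat\theta_n-\theta)=\frac{\sigma_n\sqrt{I_n(\hat\theta_n)}}{I_n(\tilde\theta_n)}\,Z_n.
\]
The fraction tends to $1$ in probability by \eqref{stable}, and Slutsky's theorem yields \eqref{clt}.

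Finally, suppose that \eqref{select} is used and $\tau_n-n=o_p(n)$. By Lemma \ref{lem}, the functions $J(\hat\theta_i;\cdot)$ and $J(\theta;\cdot)$ differ by at most $M|\hat\theta_i-\theta|$ on $\bB$. Since $\bv_{i+1}$ maximizes the first,
\[
0\le J^*(\theta)-J(\theta;\bv_{i+1})\le2M|\hat\theta_i-\theta|\to0\qquad\Pro\text{-a.s.}
\]
Each revision adds at most $M$ to the information, so
\[
0\le\frac{I_n(\theta)}n-\frac1n\sum_{i=1}^nJ(\theta;\bv_i)\le M\,\frac{\tau_n-n}n.
\]
Therefore $I_n(\theta)/n\to J^*(\theta)$ in probability, and \eqref{clt} holds. By Theorem \ref{consistency}, $I_n(\hat\theta_n)/n$ has the same limit, which gives \eqref{efficient}.
\end{proof}

The early time $r$ is needed only when the limit of $I_n(\theta)/n$ is random. This happens, for example, in a test without revisions whose first response decides which of two item parameters, with different information at $\theta$, is used from then on. For a constant limit $v$, one can take $r=0$ and $\sigma_n^2=nv$, and the term $\Lambda_r(U)$ disappears.

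\section{Conclusions}

Theorems \ref{consistency} and \ref{normality} contain Theorems 4.1 and 4.2 of \cite{wfc}, with no additional assumption. Taking $\tau_n=n$ recovers the two theorems on standard CAT in Section 3 of that paper. All four follow from the bounds \eqref{bounds} and the mean-one identity. Markov's inequality does the work of the martingale strong law and of the proof that the estimator stays bounded. The Cauchy--Schwarz inequality, followed by the continuity theorem, does the work of the martingale central limit theorem.

The revision rule plays almost no part in the argument. We used only that the available categories are fixed before each response, that a first response has all categories available, and that the number of responses per item is bounded. The same proofs therefore apply to any other rule with these properties under which \eqref{model} holds. Concavity of the log-likelihood, on the other hand, is used in an essential way, so the proofs do not cover models with a guessing parameter.

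\end{document}
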